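# The Price of Interim Looks in Incentivized Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who pays for the observations in a sequential test may abandon it after seeing discouraging data. We ask how much of the data the agent can be shown if it is never to abandon. Every disclosure turns out to consume type-I error, even though the test is anytime valid. In the Gaussian model with a large reward–cost ratio $\rho$, the likelihood-ratio test is exactly optimal for a blinded agent, and each widely spaced interim look costs as much as a new blinded trial. For convex composite nulls and arbitrary disclosure schedules, the costs of the looks add, and a look at data that are $d$ observations old costs $\exp\{-(\Gamma+o(1))(\rho+d)\}$. Here $\Gamma$ is a Rényi divergence whose order is determined by $\rho$. Consequently, all the data can be disclosed without abandonment if the $n$th observation is held back for $(1+\varepsilon)(\log n)/\Gamma$ periods, but not if it is held back for $(1-\varepsilon)(\log n)/\Gamma$ periods.

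## 1 Introduction

A firm runs a trial to obtain a regulator's approval. It pays for each observation, is rewarded if the null hypothesis is rejected, and can walk away at any moment. Anonymous (2026) studies this problem for a firm that knows its product works. The firm watches the evidence accumulate and gives up when bad luck puts the rejection threshold too far away. Tempering the likelihood ratio makes this less likely, but does not prevent it.

Abandonment is triggered by what the firm sees. In clinical trials the sponsor often sees little, because interim data go to an independent monitoring committee (Ellenberg et al., 2019). Between blinding and transparency lie occasional interim reports and continuous reporting under an embargo. This suggests a question: *how much of the data can the agent be shown, if a level-$\alpha$ test is to be carried through to rejection with probability one?*

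Anytime validity suggests that looks are free, since an e-process remains valid however often it is inspected. Incentives change this. After a discouraging look, the agent continues only if the test forgives the bad data, and forgiveness creates a new opportunity for false rejection. A lag reduces the cost, because the agent expects the undisclosed observations to have repaired some of the damage. The lag also has an opposing effect: the agent knows that those observations have not yet produced a rejection.

In this paper we determine the resulting cost, optimizing over all sequential tests. In the Gaussian model, blinding eliminates abandonment and restores the optimality of the likelihood ratio. Adding $K$ widely spaced looks raises the smallest feasible level from $a$ to $1-(1-a)^{K+1}$, the Šidák correction for $K+1$ independent trials. For composite nulls we prove upper and lower bounds with matching exponents, uniformly over disclosure schedules. They yield a sharp logarithmic threshold for the lag. Tempered e-processes reappear in the optimal construction, with a parameter fixed by the agent's reward–cost ratio.

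## 2 Related Work

The payoffs and the tempered family are those of Anonymous (2026). That paper treats full transparency, obtains abandonment probabilities polynomial in $\alpha$, and needs a local stability condition for composite nulls. Other statistical models with a strategic experimenter include Bates et al. (2022), Artola Velasco et al. (2026), and Chugg et al. (2026). In these models, too, the agent sees the data it collects.

In economics, McClellan (2022) shows that an optimal approval threshold falls with the running minimum of public evidence in order to retain the agent. Our Gaussian test uses his idea, in the form of Page's (1954) CUSUM rule with restarts only at the looks. Withholding or delaying information to prolong effort or waiting is studied by Ely & Szydlowski (2020), Orlov et al. (2020), and Saeedi et al. (2024). From that literature we borrow the device of releasing news at a rate that keeps the agent just willing to wait. In our problem the news is a rejection subject to a frequentist error constraint, and the data reach the agent on a prescribed schedule.

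Under full transparency, our participation constraint is Lorden's (1971) constraint on detection delay. Huang & Veeravalli (2024) show that delays of logarithmic order are necessary and sufficient when the probability of any false alarm is bounded. Our lower bounds use the change-of-measure methods of Hoeffding (1965) and Lai (1998). With a lag, the constraint is no longer monotone in the stopping time, since rejecting earlier on favorable paths makes survival worse news. One therefore cannot simply run one detector per look and stop at the first alarm. Overcoming this is our main technical step.

Finally, the duality between power utility and Rényi projection in Proposition 4.4(b) is due to Larsson et al. (2025). Clerico et al. (2026) obtain likelihood-ratio powers above one when the value of rejection decays exponentially. Our constraint concerns the upper tail of the rejection time, as in Poor (1998), and leads to powers below one.

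## 3 Problem Setup

The observations $X_1,X_2,\ldots$ are i.i.d., with $\mathcal F_t=\sigma(X_1,\ldots,X_t)$. The null class is $\mathcal P_0$, and the agent knows that the true law is $Q$. The principal sees the data as they arrive and commits to a *test*. This is a stopping time $\tau\in\{1,2,\ldots,\infty\}$ at which it rejects, possibly using private randomization independent of the data. The *size* of the test is $\sup_{P\in\mathcal P_0}\mathbb P_P(\tau<\infty)$.

Thresholding an e-process at $1/\alpha$ gives a test of size at most $\alpha$. Conversely, every such test arises from the e-process $E_0=1$, $E_t=\mathbf 1\{\tau\le t\}/\alpha$, with the randomization attached to the first observation.

**Definition 3.1.** A *disclosure schedule* $\mathcal D$ is a finite or infinite sequence of integer pairs $(n_k,t_k)$, strictly increasing in both coordinates, with $(n_0,t_0)=(0,0)$ and $n_k\le t_k$. At time $t_k$ the agent is shown $X_1,\ldots,X_{n_k}$. The *lag* of this look is $d_k=t_k-n_k$. Looks with $k\ge1$ are *interim looks*. We write $m(t)=\max\{n_k:t_k\le t\}$.

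The blind schedule has no interim looks. The model of Anonymous (2026) is $n_k=t_k=k$.

At time $t$ the agent knows $\mathcal F_{m(t)}$ and whether rejection has occurred. We normalize the sampling cost to one and write $\rho>1$ for the reward. The agent chooses a quitting time $\sigma$, adapted to its information, to maximize

$$\mathbb E_Q\big[\rho\,\mathbf 1\{\tau\le\sigma,\ \tau<\infty\}-\tau\wedge\sigma\big].$$

The *success probability* is $\mathbb P_Q(\tau\le\sigma,\ \tau<\infty)$ under the agent's optimal rule.

**Definition 3.2.** A test is *$\rho$-sustainable* under $\mathcal D$ if, for every $t\ge0$,

$$\mathbb E_Q[(\tau-t)^+\mid\mathcal F_{m(t)}]\le\rho\,\mathbb P_Q(\tau>t\mid\mathcal F_{m(t)})\qquad Q\text{-a.s.}\tag{1}$$

**Proposition 3.3.** *Never quitting is optimal if and only if the test is $\rho$-sustainable. In particular, a test with success probability one is $\rho$-sustainable. A test that is $\rho'$-sustainable for some $\rho'<\rho$ has success probability one, however the agent breaks ties.*

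We study

$$\alpha^*(\rho,\mathcal D)=\inf\{\text{size of }\tau:\ \tau\text{ is }\rho\text{-sustainable}\},\qquad \Lambda(\rho,\mathcal D)=-\log\{1-\alpha^*(\rho,\mathcal D)\}.$$

We call $\Lambda$ the *price* of the schedule. It is close to $\alpha^*$ when small, and is infinite exactly when every sustainable test has size one. Throughout, $U_\alpha=\log(1/\alpha)$ and

$$\theta_\rho=-\log(1-1/\rho).$$

Thus a geometric waiting time with mean $\rho$ has tail $e^{-\theta_\rho t}$.

**Remark 3.4.** Condition (1) remains necessary if the principal sends additional messages, since the agent can ignore them. Our lower bounds therefore hold for every communication policy that includes the scheduled disclosures.

## 4 The Price of a Disclosure Schedule

### 4.1 The Gaussian case

Let $\mathcal P_0=\{P\}$, $P=N(0,1)$, $Q=N(\mu,1)$, and $\gamma=\mu^2/2$. Define

$$S_t=\sum_{i\le t}(\mu X_i-\gamma),\qquad \tau_h=\inf\{t\ge1:S_t\ge h\}.$$

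For large $\rho$, let $h_\rho$ solve $\mathbb E_Q\tau_h=\rho$, and put $a(\rho)=\mathbb P_P(\tau_{h_\rho}<\infty)$. This is the size of the likelihood-ratio test whose expected cost equals the reward. It lies between $e^{-\gamma\rho}$ and a constant multiple of $e^{-\gamma\rho}$.

**Theorem 4.1.** *Fix $\mu>0$. There are $\rho_0<\infty$ and $c_1>0$ such that the following hold for every $\rho\ge\rho_0$.*

*(a) Under the blind schedule, $\tau_{h_\rho}$ is $\rho$-sustainable and $\alpha^*=a(\rho)$.*

*(b) If $\mathcal D$ has $K<\infty$ interim looks, all without lag, then*

$$c_1\min\{1,(K+1)a(\rho)\}\le\alpha^*(\rho,\mathcal D)\le1-\{1-a(\rho)\}^{K+1}.$$

*(c) For fixed $\rho$ and $K$, $\alpha^*(\rho,\mathcal D)$ converges to this upper bound as $\min_k(t_{k+1}-t_k)\to\infty$.*

The upper bound comes from the test

$$\tau=\inf\{t\ge1:\ S_t-S_{t_k}\ge h\text{ for some }k\text{ with }t_k<t\},\tag{2}$$

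with $h=h_\rho$. It measures evidence from the worst point that the agent has seen.

**Corollary 4.2 (Number of affordable looks).** *Suppose $\gamma\rho_\alpha/U_\alpha\to r>1$. For all sufficiently small $\alpha$, the likelihood-ratio e-process has success probability one with a blinded agent. The number of unlagged looks compatible with level $\alpha$ and success probability one is of exact order*

$$\alpha e^{\gamma\rho_\alpha}=\alpha^{1-r+o(1)},$$

*with constants that do not depend on where the looks are placed.*

The proofs are in Appendix A.2. In this regime, the advantage of tempering found by Anonymous (2026) disappears when the agent is blinded.

### 4.2 Beyond the Gaussian case: lagged looks and composite nulls

We now allow arbitrary lags and do not require $\rho$ to be large.

**Assumption 4.3.** The class $\mathcal P_0$ is convex, and $P\ll Q$ for every $P\in\mathcal P_0$. The infimum $\gamma^*=\inf_{P\in\mathcal P_0}d_{\rm KL}(Q\|P)$ lies in $(0,\infty)$ and is attained at some $P^*$.

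No local stability is assumed. In particular, the three-point example in which Anonymous (2026) finds tempering harmful satisfies this assumption.

Write $p=dP/dQ$. For $\lambda\in(0,1)$, the Rényi divergence is $D_\lambda(Q\|P)=-(1-\lambda)^{-1}\log\mathbb E_Q\,p^{1-\lambda}$. Define

$$B(\lambda)=-\frac1\lambda\sup_{P\in\mathcal P_0}\log\mathbb E_Q\,p^{1-\lambda}=\inf_{P\in\mathcal P_0}D_{1-\lambda}(P\|Q),$$

and put $\delta=\sup_\lambda B(\lambda)$ and $\rho_c=1/(1-e^{-\delta})$. An *e-variable* is a nonnegative function $\xi$ of one observation with $\mathbb E_P\,\xi\le1$ for all $P\in\mathcal P_0$.

**Proposition 4.4.** *Under Assumption 4.3, $\delta>0$ and the following hold.*

*(a) For $\rho>\rho_c$, the equation $B(\lambda)=\theta_\rho$ has a unique root $\lambda_\rho\in(0,1)$, with $B>\theta_\rho$ to its left and $B<\theta_\rho$ to its right. The function*

$$\Gamma(\rho)=\inf_{P\in\mathcal P_0}D_{\lambda_\rho}(Q\|P)=\frac{\lambda_\rho\theta_\rho}{1-\lambda_\rho}$$

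*is positive, continuous, and nondecreasing, and tends to $\gamma^*$ as $\rho\to\infty$.*

*(b) For $\lambda\in(0,1)$ and $\kappa=(1-\lambda)/\lambda$, there is an e-variable $\xi$ with values in $(0,\infty)$ such that $\mathbb E_Q\,\xi^{-\kappa}=e^{-B(\lambda)}$. For a simple null, it is the tempered likelihood ratio $L^\lambda/\mathbb E_PL^\lambda$, where $L=dQ/dP$.*

**Theorem 4.5.** *Suppose Assumption 4.3 holds. Fix $\rho_1>\rho_c$ and $0<\varepsilon<\Gamma(\rho_1)$. There is $C<\infty$ such that, for every $\rho\ge\rho_1$ and every disclosure schedule,*

$$\frac1C\sum_k e^{-\{\Gamma(\rho)+\varepsilon\}(\rho+d_k)}\ \le\ \Lambda(\rho,\mathcal D)\ \le\ C\sum_k e^{-\{\Gamma(\rho)-\varepsilon\}(\rho+d_k)}.\tag{3}$$

The bounds depend on the looks only through their lags, and not through their dates or the amount of data they reveal. The test behind the upper bound uses the e-variable of Proposition 4.4(b), with $\lambda$ just below $\lambda_\rho$. It rations rejections so that the agent's chance of being approved in the next period stays high enough, whatever has been disclosed.

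**Corollary 4.6 (Critical lag).** *Under Assumption 4.3, suppose that observation $n$ is disclosed at time $n+d_n$, where $d_n$ is nondecreasing and $d_n/\log n\to s\in[0,\infty]$.*

*(a) Fix $\rho>\rho_c$. If $s>1/\Gamma(\rho)$, some test of size less than one has success probability one. If $s<1/\Gamma(\rho)$, no such test exists.*

*(b) Suppose $s>1/\gamma^*$ and $\gamma^*\rho_\alpha/U_\alpha\to r>1$. For all sufficiently small $\alpha$, some level-$\alpha$ test has success probability one. If $0<r<1$, this is impossible for small $\alpha$ under every schedule.*

The proofs are in Appendices A.3 and A.4. By part (b), a logarithmic embargo requires the same reward, to first order, as complete blinding.

**Remark 4.7.** For a simple null, $\delta=d_{\rm KL}(P\|Q)$ and the threshold $\rho_c$ is sharp. If $\rho<\rho_c$, choose $\delta<\delta'<\theta_\rho$. By Lemma A.1 and a change of measure, every sustainable test satisfies

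$$\mathbb P_P(\tau>t)\le\mathbb P_P\Big(\sum_{i\le t}\log p(X_i)>\delta't\Big)+\rho e^{(\delta'-\theta_\rho)t}\longrightarrow0.$$

It therefore has size one, even if the agent is blinded.

## 5 Numerical Examples

The numbers below come from closed-form expressions and bounds, without simulation.

### 5.1 Unlagged looks

Take the main Gaussian example of Anonymous (2026): $\mu=1$, $\alpha=10^{-3}$, and $r=1.25$, so that $\rho\approx17.269$. The success probabilities reported there are $0.8800$ for the likelihood ratio and $0.9063$ for the best tempered test on a grid.

With $K$ unlagged interim looks, test (2) with $h=\log\{(K+1)/\alpha\}$ has level $\alpha$. By (7) and Step 1 of Appendix A.2, it is $(2h+2.02)$-sustainable. This quantity is below $15.84$ for $K=0$ and below $17.23$ for $K=1$. The success probability is therefore exactly one with a single interim look, wherever it is placed.

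Five sufficiently widely spaced looks make this impossible for every test. Indeed, $a(\rho)\ge10^{-3.75}$ and $1-(1-10^{-3.75})^6>10^{-3}$. The lower bound in Theorem 4.1(c) applies because its proof does not use $\rho\ge\rho_0$.

### 5.2 Lagged disclosure

In the Gaussian model $B(\lambda)=\gamma(1-\lambda)$, so

$$\lambda_\rho=1-\frac{\theta_\rho}{\gamma},\qquad \Gamma(\rho)=\frac{\mu^2}{2}+\log\Big(1-\frac1\rho\Big).$$

For $\mu=1$ we have $\rho_c\approx2.54$ and the following values.

| $\rho$ | 3 | 5 | 10 | 17.27 | $\infty$ |
|---|---|---|---|---|---|
| Tempering parameter $\lambda_\rho$ | 0.189 | 0.554 | 0.789 | 0.881 | 1 |
| Critical lag divided by $\log n$ | 10.58 | 3.61 | 2.53 | 2.27 | 2 |

## 6 Discussion

Group sequential designs spend type-I error when the statistician looks at the data (Lan & DeMets, 1983). Our results give a spending rule for looks by the party who pays for the data. For a large reward, one period of lag reduces the price of a look at the same exponential rate as one additional unit of reward. For a moderate reward, the absence of a rejection is itself discouraging, and the rate falls from $\gamma^*$ to $\Gamma(\rho)$.

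The impossibility results concern success probability exactly one. They are driven by histories that are typical under the null and may be rare under $Q$, so they do not show that abandonment is likely when the price exceeds the budget. Theorem 4.5 is sharp in the exponent but leaves the critical case $s=1/\Gamma(\rho)$ undecided. Our constructions also assume that the principal knows $Q$ and a lower bound on $\rho$.

## A Appendix

We use three standard inequalities.

- **Ville.** A nonnegative supermartingale started at one ever reaches $1/\beta$ with probability at most $\beta$.
- **FKG** (Karlin & Rinott, 1980). Under a log-supermodular density on a product of intervals, coordinatewise increasing square-integrable functions are nonnegatively correlated.
- **Harris.** For countably many decreasing events in independent real variables, the probability of the intersection is at least the product of the probabilities.

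### A.1 Proof of Proposition 3.3, and a restart lemma

*Proof.* Both sustainability and the optimality of never quitting imply $\mathbb E_Q\tau\le\rho$, so assume this. The payoff of never quitting exceeds that of $\sigma$ by

$$\sum_{t\ge0}\mathbb E_Q[\rho-(\tau-t);\ \sigma=t<\tau].\tag{4}$$

Each event $\{\sigma=t<\tau\}$ has the form $F\cap\{\tau>t\}$ with $F\in\mathcal F_{m(t)}$. If the test is $\rho'$-sustainable with $\rho'\le\rho$, then (4) is at least $(\rho-\rho')\mathbb P_Q(\sigma<\tau)$. This proves both sufficiency claims.

Conversely, suppose never quitting is optimal. Take $\sigma=t$ on an arbitrary $F\in\mathcal F_{m(t)}$ and $\sigma=\infty$ elsewhere. Nonnegativity of (4) gives (1). ∎

Let $P\ll Q$ and $\mathbb P_P(\tau>n_k)>0$. The *restarted test* $\nu_k$ is defined as follows. Draw the randomization of $\tau$ and $n_k$ artificial observations from $\mathbb P_P(\cdot\mid\tau>n_k)$. Then continue $\tau$ on the real observations, and let $\nu_k$ be the number of real observations used. By construction,

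$$\mathbb P_P(\nu_k>t)=\mathbb P_P(\tau>n_k+t\mid\tau>n_k).$$

**Lemma A.1.** *If $\tau$ is $\rho$-sustainable, then*

$$\mathbb E_Q\nu_k\le\rho+d_k,\qquad \mathbb P_Q(\nu_k>t)\le\rho e^{-\theta_\rho(t-d_k)}\quad(t\ge d_k).$$

*Proof.* At all times from $t_k$ on, the tower property gives (1) with $\mathcal F_{n_k}$ in place of $\mathcal F_{m(t)}$. Integrate this over the first $n_k$ observations under $P$, which is allowed because $P\ll Q$. With $u_t=\mathbb E_Q(\nu_k-t)^+$, we obtain $u_t\le\rho\,\mathbb P_Q(\nu_k>t)$ for $t\ge d_k$. Hence $u_{d_k}\le\rho$ and

$$u_{t+1}=u_t-\mathbb P_Q(\nu_k>t)\le(1-1/\rho)u_t.$$

Both claims follow, since $\mathbb E_Q\nu_k\le d_k+u_{d_k}$ and $\mathbb P_Q(\nu_k>t)\le u_t$. ∎

### A.2 Proof of Theorem 4.1

Under $Q$ the increments of $S$ are $N(\gamma,2\gamma)$. Put $\phi(h)=\mathbb E_Q\tau_h$ and $c_0=\mathbb E_Q[S_1\mid S_1>0]/\gamma$. The normal law has decreasing mean residual life, so the mean overshoot of any positive level is at most $\gamma c_0$. Wald's identity gives

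$$h/\gamma\le\phi(h)\le h/\gamma+c_0,\qquad h>0.\tag{5}$$

Because the increments have a positive density, $\phi$ is continuous and strictly increasing, and $h\mapsto\mathbb P_P(\tau_h<\infty)$ is continuous. Thus $a(\rho)$ is well defined and continuous for $\rho>c_0$. Applying Jensen's inequality to $a(\rho)=\mathbb E_Q\exp(-S_{\tau_{h_\rho}})$, and then (5), gives

$$e^{-\gamma\rho}\le a(\rho)\le e^{-h_\rho}\le e^{\gamma c_0}e^{-\gamma\rho}.\tag{6}$$

We first show that, for a high threshold, the absence of a rejection never leaves the agent worse off than at the start.

**Lemma A.2.** *For all $x>0$ and integers $t\ge0$,*

$$\mathbb E_Q[\tau_x-t\mid\tau_x>t]\le c_0+\max\{4,x\}/\gamma.\tag{7}$$

*Moreover, there is $h_0$ such that the left side is at most $\phi(h)$ whenever $h\ge h_0$ and $0<x\le h$.*

*Proof.* Both claims are immediate for $t=0$. For $t\ge1$, put $Y_j=x-S_j$ and $v=\gamma t$. By the Markov property and (5),

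$$\mathbb E_Q[\tau_x-t\mid\tau_x>t]\le c_0+\mathbb E_Q[Y_t\mid\tau_x>t]/\gamma.\tag{8}$$

Given $\tau_x>t$, the vector $(Y_1,\ldots,Y_t)$ has density on $(0,\infty)^t$ proportional to $\prod_j\exp\{-(y_j-y_{j-1}+\gamma)^2/(4\gamma)\}$, where $y_0=x$. This density is log-supermodular.

Embed $Y$ in a Brownian motion with drift $-\gamma$ and variance $2\gamma$ per unit time. Given positive values at the integers, the Brownian path stays positive on $[0,t]$ with probability $\prod_j(1-e^{-y_{j-1}y_j/\gamma})$, which is increasing in each coordinate. By FKG, conditioning on this further event can only increase the mean of $Y_t$.

Under that conditioning, the reflection principle shows that $Y_t$ has density proportional to

$$(1-e^{-xy/v})\exp\{-(y-x+v)^2/(4v)\},\qquad y>0.$$

Since $(1-e^{-xy/v})/y$ is decreasing, its mean is at most the mean $M$ of the density $f(y)\propto y\exp\{-(y-x+v)^2/(4v)\}$ on $(0,\infty)$. The identity $\int_0^\infty(yf)'\,dy=0$ gives

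$$M^2\le\int_0^\infty y^2f(y)\,dy=xM+v(4-M).$$

If $M>4$, this forces $M\le x$. If $M>8$, it forces $M\le x-v/2$. Therefore

$$M\le\max\{4,x\},\qquad M\le\max\{8,\ x-\gamma t/2\}.$$

The first bound and (8) give (7).

Now let $h\ge8+\gamma c_0$. If $t\ge2c_0$ or $x\le h-\gamma c_0$, the second bound shows that (8) is at most $h/\gamma\le\phi(h)$. In the remaining case, $1\le t<2c_0$ and $x>h-\gamma c_0$. Gaussian tail bounds and (5) then give $\mathbb P_Q(\tau_x\le t)\le1/\phi(h)$ for all large $h$, so

$$\mathbb E_Q[\tau_x-t\mid\tau_x>t]=\frac{\phi(x)-\mathbb E_Q(\tau_x\wedge t)}{\mathbb P_Q(\tau_x>t)}\le\frac{\phi(h)-1}{1-1/\phi(h)}=\phi(h).\qquad∎$$

*Proof of Theorem 4.1.* Set $\rho_0=\phi(h_0)$.

**Step 1: the upper bound.** Consider test (2), and let $k$ be the last look with $t_k\le t$. On $\{\tau>t_k\}$, the distance

$$x=h+\min_{j\le k}S_{t_j}-S_{t_k}$$

lies in $(0,h]$ and is $\mathcal F_{t_k}$-measurable. Let $\tau'=\inf\{u>t_k:S_u-S_{t_k}\ge x\}$. On $\{\tau>t_k\}$ we have $\tau\le\tau'$, and $\tau>t$ if and only if $\tau'>t$. Hence the agent's expected remaining time is at most $\mathbb E_Q[\tau_x-(t-t_k)\mid\tau_x>t-t_k]$, evaluated at this $x$. For $h=h_\rho$, Lemma A.2 gives (1).

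The $K+1$ events $\{S_t-S_{t_k}<h_\rho\text{ for all }t>t_k\}$ are decreasing in the observations, and each has null probability $1-a(\rho)$. Harris's inequality gives $\mathbb P_P(\tau=\infty)\ge\{1-a(\rho)\}^{K+1}$.

**Step 2: the exact lower bounds.** We use the optimality of the one-sided sequential probability ratio test (Chow et al., 1971): for each $h>0$ there is $y>0$ such that $\tau_h$ minimizes $y\,\mathbb P_P(\nu<\infty)+\mathbb E_Q\nu$ over stopping times $\nu\ge1$. Averaging extends this to randomized tests. Thus

$$\mathbb E_Q\nu\le\rho\quad\Longrightarrow\quad\mathbb P_P(\nu<\infty)\ge a(\rho).\tag{9}$$

Together with Step 1, this proves (a).

For (c), suppose all gaps are at least $\Delta$, and let $\tau$ be sustainable with size less than one. Modify $\nu_k$ as follows: if it has not stopped by time $\Delta$, replace it by a fresh likelihood-ratio test with threshold $\sqrt\Delta$. By Lemma A.1 and Markov's inequality, the modified test has $Q$-mean at most

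$$\rho_\Delta=\rho+\rho\,\phi(\sqrt\Delta)/\Delta.$$

Its size is at most $\mathbb P_P(\nu_k\le\Delta)+e^{-\sqrt\Delta}$. By (9),

$$\mathbb P_P(\tau\le t_k+\Delta\mid\tau>t_k)\ge a(\rho_\Delta)-e^{-\sqrt\Delta}.$$

The intervals $(t_k,t_k+\Delta]$ are disjoint, so $\mathbb P_P(\tau=\infty)\le\{1-a(\rho_\Delta)+e^{-\sqrt\Delta}\}^{K+1}$. Since $\rho_\Delta\to\rho$, part (c) follows.

**Step 3: arbitrary spacing.** Let $\tau$ be sustainable with size at most $1/2$. Let $\mathbb Q_k$ be the law under which the first $t_k$ observations follow $P$ and the rest follow $Q$. Put $Z_k=\sum_{u\ge0}e^{S_{t_k}-S_u}\ge1$. Since $\mathbb E_Pe^{S_1/2}=\mathbb E_Qe^{-S_1/2}=e^{-\gamma/4}$,

$$\mathbb E_{\mathbb Q_k}Z_k^{1/2}\le c_2:=\sum_{j\in\mathbb Z}e^{-\gamma|j|/4}.$$

Also $\mathbb Q_k(\tau>t_k)=\mathbb P_P(\tau>t_k)\ge1/2$. It follows that $\mathbb E_{\mathbb Q_k}[\log Z_k\mid\tau>t_k]\le4\log c_2$. Wald's identity and Lemma A.1 give $\mathbb E_{\mathbb Q_k}[S_\tau-S_{t_k}\mid\tau>t_k]\le\gamma\rho$.

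Split each false rejection among the preceding looks, change measure, and apply Jensen's inequality:

$$\begin{aligned}\mathbb P_P(\tau<\infty)&=\sum_k\mathbb E_P\left[\frac{e^{-S_{t_k}}}{\sum_{j:t_j<\tau}e^{-S_{t_j}}};\ t_k<\tau<\infty\right]\\&\ge\sum_k\mathbb E_{\mathbb Q_k}\left[\frac{e^{-(S_\tau-S_{t_k})}}{Z_k};\ \tau>t_k\right]\ \ge\ \frac{K+1}{2c_2^4}\,e^{-\gamma\rho}.\end{aligned}$$

With (6), this proves the lower bound in (b). ∎

*Proof of Corollary 4.2.* For small $\alpha$, part (a) shows that $\tau_{U_\alpha}$ is $\phi(U_\alpha)$-sustainable under blinding. By (5), $\phi(U_\alpha)<\rho_\alpha$, so Proposition 3.3 gives the first claim. For the second, use Step 1 at $\rho_\alpha-1$ and the lower bound in (b) at $\rho_\alpha$, together with (6) and Proposition 3.3. ∎

### A.3 Proof of Proposition 4.4

*Proof.* Write $A(\lambda)=-\lambda B(\lambda)=\sup_P\log\mathbb E_Q\,p^{1-\lambda}$ and $\kappa=(1-\lambda)/\lambda$. The function $A$ is finite and convex, so $B$ is continuous. Rényi divergence is nondecreasing in its order, so $B$ is nonincreasing and $B(\lambda)/\kappa=\inf_PD_\lambda(Q\|P)$ is nondecreasing.

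(a) Jensen's inequality at $P^*$ gives $B(\lambda)/\kappa\le\gamma^*$. For any positive e-variable $\xi$, Hölder's inequality gives

$$\mathbb E_Q\,p^{1-\lambda}=\mathbb E_Q\big[(p\xi)^{1-\lambda}(\xi^{-\kappa})^\lambda\big]\le(\mathbb E_Q\,\xi^{-\kappa})^\lambda.$$

Hence $B(\lambda)\ge-\log\mathbb E_Q\,\xi^{-\kappa}\ge\mathbb E_Q(1-\xi^{-\kappa})$.

Under Assumption 4.3, $L^*=dQ/dP^*$ is an e-variable (Grünwald et al., 2024). Take $\xi=\eta+(1-\eta)L^*$ with $\eta\in(0,1)$. Monotone convergence yields

$$\lim_{\lambda\uparrow1}B(\lambda)/\kappa\ge\mathbb E_Q\log\xi\ge\gamma^*+\log(1-\eta).$$

Thus $B(\lambda)/\kappa\to\gamma^*$. In particular, $B>0$ on $(0,1)$ and $B(1-)=0$.

If $\rho>\rho_c$, then $\theta_\rho<\delta=B(0+)$. The convex function $A(\lambda)+\theta_\rho\lambda$ is therefore negative near zero and positive near one. It has exactly one zero, with the stated signs. Since $B$ is continuous and monotone and takes each value in $(0,\delta)$ once, $\lambda_\rho$ is continuous and increases to one. The claims about $\Gamma$ follow.

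(b) Choose null densities $p_j$ with $\mathbb E_Q\,p_j^{1-\lambda}\to e^{A(\lambda)}$. By Komlós (1967), an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit, here denoted $\bar p$. These means are null densities, and by concavity they still form a maximizing sequence. Their $(1-\lambda)$th powers are bounded in $L^{1/(1-\lambda)}$, hence uniformly integrable. Thus $\mathbb E_Q\,\bar p^{1-\lambda}=e^{A(\lambda)}$.

For any null density $p$ and $u\in(0,1)$, convexity of $\mathcal P_0$ and Fatou's lemma give

$$\mathbb E_Q\left[\frac{\{(1-u)\bar p+up\}^{1-\lambda}-\bar p^{1-\lambda}}{u}\right]\le0.$$

The integrand is bounded below by $p^{1-\lambda}-\bar p^{1-\lambda}$ and increases as $u\downarrow0$. Its limit is $(1-\lambda)\bar p^{-\lambda}(p-\bar p)$ where $\bar p>0$, and $+\infty$ where $\bar p=0<p$. Taking $p=dP^*/dQ$, which is positive $Q$-a.s., shows that $\bar p>0$ a.s. For general $p$, monotone convergence then gives $\mathbb E_P\,\bar p^{-\lambda}\le e^{A(\lambda)}$.

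Hence $\xi=\bar p^{-\lambda}e^{-A(\lambda)}$, set equal to one on the exceptional null set, is an e-variable. It satisfies $\mathbb E_Q\,\xi^{-\kappa}=e^{(1+\kappa)A(\lambda)}=e^{-B(\lambda)}$. For a simple null, $\bar p=1/L$. ∎

### A.4 Proof of Theorem 4.5

The upper bound rests on the following construction. In it, a schedule need not begin at $(0,0)$, and $m(t)$ is defined for $t\ge t_0$.

**Lemma A.3.** *Let $\theta,\kappa>0$, and let $\xi$ be an e-variable with values in $(0,\infty)$ and $\mathbb E_Q\,\xi^{-\kappa}<e^{-\theta}$. There is $C<\infty$ such that every schedule admits a test satisfying*

$$\mathbb P_Q(\tau>t+1\mid\mathcal F_{m(t)})\le e^{-\theta}\,\mathbb P_Q(\tau>t\mid\mathcal F_{m(t)}),\qquad t\ge t_0,\tag{10}$$

*and*

$$\mathbb P_P(\tau=\infty)\ge\exp\Big\{-C\sum_ke^{-\theta d_k/\kappa}\Big\},\qquad P\in\mathcal P_0.$$

*Proof.* An adapted, nonnegative, nonincreasing process $w$ with $w_0=1$ defines the test $\tau=\inf\{t:w_t<V\}$, where $V$ is a private uniform variable on $(0,1)$. Then $w_t$ is the conditional probability of $\{\tau>t\}$ given the data. We construct such a process. Conditional expectations under $Q$ are defined everywhere by integrating out the later observations.

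Choose $\eta>0$ with $\zeta:=e^{\theta+\eta}\,\mathbb E_Q\,\xi^{-\kappa}<1$, and set

$$W_t=\prod_{i\le t}\xi(X_i),\qquad N_t=e^{(\theta+\eta)t}W_t^{-\kappa},\qquad H=\frac1{1-\zeta}.$$

Since $\mathbb E_Q[N_{t+1}\mid\mathcal F_t]=\zeta N_t$, bounding a supremum by a sum gives

$$\mathbb E_Q\Big[\sup_{j\ge n}N_j\ \Big|\ \mathcal F_n\Big]\le HN_n.\tag{11}$$

Fix an integer $b\ge1$ with $e^{\eta b}\ge H$, and write $\beta(d)=H^{1/\kappa}e^{-\theta d/\kappa}$. In Steps 1–3, assume that $t_{k+1}-t_k\ge b$ and $\beta(d_k)\le1/2$ for all $k$. Call $(t_k,t_{k+1}]$ block $k$. If there is a last look, its block is unbounded.

**Step 1: the test.** Put $w_t=1$ for $t\le t_0$. For $t$ in block $k$, define

$$M_t=\max_{n_k\le j\le t}N_j,\qquad w_t=\min\{w_{t-1},f_tM_t\},$$

where $f_t$ is the smallest $f\ge0$ satisfying

$$\mathbb E_Q[\min\{w_{t-1},fM_t\}\mid\mathcal F_{n_k}]=e^{-\theta}\,\mathbb E_Q[w_{t-1}\mid\mathcal F_{n_k}].\tag{12}$$

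The left side is continuous and nondecreasing in $f$. It vanishes at zero and tends to $\mathbb E_Q[w_{t-1}\mid\mathcal F_{n_k}]$ at infinity. By induction, $w_t>0$, and $f_t\in(0,\infty)$ exists and is $\mathcal F_{n_k}$-measurable. Equation (12) gives (10).

The maximum in $M_t$ includes every time up to $t$ at which a later disclosure could end. This preserves enough survival probability to meet the constraints created by those disclosures, as the next step shows.

**Step 2: a lower bound on $f_t$.** Define the $\mathcal F_{n_k}$-measurable variables

$$g_k=\min_{0\le i\le k}H^{-(k-i+1)}e^{\theta t_i}\frac{w_{n_i}}{N_{n_i}},\qquad g_{-1}=\infty.$$

They are nonincreasing in $k$ and satisfy $Hg_k=\min\{g_{k-1},\,e^{\theta t_k}w_{n_k}/N_{n_k}\}$. We claim that

$$f_t\ge e^{-\theta t}g_k\qquad\text{for every }t\text{ in block }k.\tag{13}$$

Assume this for the blocks before $k$. Every $u$ with $\max\{n_k,t_0\}<u\le t_k$ lies in an earlier block, so $f_u\ge e^{-\theta t_k}g_{k-1}$. The window defining $M_u$ contains $n_k$, so $M_u\ge N_{n_k}$. Consequently, on every path,

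$$w_{t_k}\ge\min\{w_{n_k},\ e^{-\theta t_k}g_{k-1}N_{n_k}\}=He^{-\theta t_k}g_kN_{n_k}.$$

This also holds for $k=0$, where $w_{t_0}=w_{n_0}=1$. For $t$ in block $k$, iterating (12) and then using $w_t\le f_tM_t$ and (11) gives

$$He^{-\theta t}g_kN_{n_k}\le e^{-\theta(t-t_k)}\,\mathbb E_Q[w_{t_k}\mid\mathcal F_{n_k}]=\mathbb E_Q[w_t\mid\mathcal F_{n_k}]\le f_tHN_{n_k}.$$

This proves (13).

**Step 3: rejection requires evidence.** Suppose $w_t<w_{t-1}$ for some $t$ in block $k$. Then $f_tN_t\le f_tM_t<w_{t-1}$. Let $i$ attain the minimum in $g_k$. Using (13), $w_{t-1}\le w_{n_i}$, and $t-t_i\ge b(k-i)$, we obtain

$$\frac{N_t}{N_{n_i}}<H^{k-i+1}e^{\theta(t-t_i)}\le He^{(\theta+\eta)(t-t_i)}.$$

By the definition of $N$, this implies $(W_t/W_{n_i})^\kappa>e^{(\theta+\eta)d_i}/H$, and hence $W_t/W_{n_i}>1/\beta(d_i)$.

The test therefore never rejects on the intersection, over $i$, of the events

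$$\Big\{\sup_{t\ge n_i}W_t/W_{n_i}\le1/\beta(d_i)\Big\}.$$

These events are decreasing in the independent variables $\xi(X_j)$. The inequalities of Ville and Harris give, for every null $P$,

$$\mathbb P_P(\tau=\infty)\ge\prod_i\{1-\beta(d_i)\}\ge\exp\Big\{-2\sum_i\beta(d_i)\Big\}.\tag{14}$$

**Step 4: arbitrary schedules.** Choose an integer $d^*\ge b$ with $\beta(d^*-b)\le1/2$. Move look $k$ to time

$$t_k'=b\left\lfloor\max\{t_k,\ n_k+d^*\}/b\right\rfloor,$$

and keep only the last of any looks moved to the same time. The new schedule has gaps at least $b$, and look $k$ has lag at least $\max\{d_k,d^*\}-b$. Let $m'$ be its disclosure function, and let $w'$ be the process given by Steps 1–3. Define

$$I=\bigcup_{k:\,d_k<d^*}\{t_k,\ldots,t_k+d^*-1\},\qquad w_t=w_t'\,e^{-\theta|I\cap[0,t-1]|}.$$

If $t\in I$, then $w_{t+1}\le e^{-\theta}w_t$ on every path, so (10) holds. If $t\ge t_0$, $t\notin I$, and $m(t)=n_k$, then $t\ge\max\{t_k,n_k+d^*\}\ge t_k'$. Thus $m'(t)\ge m(t)$, and (10) follows from the tower property.

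Finally, (14) gives

$$-\log\mathbb P_P(\tau=\infty)\le\theta d^*\,\#\{k:d_k<d^*\}+2\sum_k\beta(d_k-b).$$

Both terms are at most a constant times $\sum_ke^{-\theta d_k/\kappa}$. ∎

*Proof of the upper bound in (3).* By Proposition 4.4(a), there is a finite grid in $[\rho_1,\infty)$ such that every $\rho\ge\rho_1$ has a grid point $\rho'\le\rho$ with $\Gamma(\rho')\ge\Gamma(\rho)-\varepsilon/2$. Put $\theta=\theta_{\rho'}$. Choose $\lambda<\lambda_{\rho'}$ such that $\kappa=(1-\lambda)/\lambda$ satisfies $\theta/\kappa\ge\Gamma(\rho')-\varepsilon/2$. Proposition 4.4(b) supplies $\xi$ with $\mathbb E_Q\,\xi^{-\kappa}<e^{-\theta}$.

Let $j=\lfloor\rho-\rho'\rfloor$, and apply Lemma A.3 to the schedule $(n_k,t_k+j)$. From time $t+j$ on, that schedule has disclosed at least $m(t)$ observations. Write $q_u=\mathbb P_Q(\tau>u\mid\mathcal F_{m(t)})$. By (10) and the tower property, $q_{u+1}\le e^{-\theta}q_u$ for $u\ge t+j$. Therefore

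$$\mathbb E_Q[(\tau-t)^+\mid\mathcal F_{m(t)}]=\sum_{u\ge t}q_u\le\Big(j+\frac1{1-e^{-\theta}}\Big)q_t=(j+\rho')q_t\le\rho q_t.$$

So the test is $\rho$-sustainable under $\mathcal D$, and

$$\Lambda(\rho,\mathcal D)\le C\sum_ke^{-\theta(d_k+j)/\kappa}\le Ce^{\theta(\rho'+1)/\kappa}\sum_ke^{-\{\Gamma(\rho)-\varepsilon\}(\rho+d_k)}.$$

Taking the largest constant over the grid completes the proof. ∎

*Proof of the lower bound in (3).* It suffices to prove the bound with $3\varepsilon$ in place of $\varepsilon$. For each $\rho\ge\rho_1$ we find a null $P$ with the following property. If $\tau$ is $\rho$-sustainable and $\mathbb P_P(\tau=\infty)>0$, then there are positive integers $J_k$ such that

$$J_k\le C(\rho+d_k),\qquad \mathbb P_P(\nu_k\le J_k)\ge C^{-1}e^{-\{\Gamma(\rho)+2\varepsilon\}(\rho+d_k)}.\tag{15}$$

Here $C$ does not depend on $\rho$, $k$, the test, or the schedule.

**Step 1: large rewards.** Take $P=P^*$. Choose $\eta>0$ with $(1+\eta)(\gamma^*+\eta)\le\gamma^*+\varepsilon$, and let $J_k=\lceil(1+\eta)(\rho+d_k)\rceil$. Lemma A.1 and Markov's inequality give $\mathbb P_Q(\nu_k\le J_k)\ge\eta':=\eta/(1+\eta)$.

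By Proposition 4.4 and the law of large numbers, there is $\bar\rho\ge\rho_1$ such that $\Gamma(\bar\rho)\ge\gamma^*-\varepsilon$ and

$$\mathbb P_Q\Big(\sum_{i\le J}\log L^*(X_i)>J(\gamma^*+\eta)\Big)\le\eta'/2\qquad\text{for all }J\ge\bar\rho.$$

For $\rho\ge\bar\rho$, a change of measure gives $\mathbb P_P(\nu_k\le J_k)\ge(\eta'/2)e^{-J_k(\gamma^*+\eta)}$. This implies (15).

**Step 2: bounded rewards.** For $\rho\in[\rho_1,\bar\rho]$, choose $\rho'\ge\rho$ from a fixed finite grid so that $\Gamma(\rho')\le\Gamma(\rho)+\varepsilon$. A $\rho$-sustainable test is also $\rho'$-sustainable. Put $\theta=\theta_{\rho'}$, and choose $\lambda>\lambda_{\rho'}$ such that $\kappa=(1-\lambda)/\lambda$ satisfies $\theta/\kappa\le\Gamma(\rho')+\varepsilon$.

Since $B(\lambda)<\theta$, there is a null $P$ with $A_P:=\log\mathbb E_Q\,p^{1-\lambda}>-\lambda\theta$. Define a law $G$ by $dG/dQ=p^{1-\lambda}e^{-A_P}$. The function $p^{1-\lambda}|\log p|$ is bounded by a constant times $1+p$, so $\log p$ is $G$-integrable. Hence

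$$b_Q:=d_{\rm KL}(G\|Q)=(1-\lambda)\mathbb E_G\log p-A_P,\qquad b_P:=d_{\rm KL}(G\|P)=-\lambda\,\mathbb E_G\log p-A_P$$

are finite and satisfy $b_Q+\kappa b_P=-A_P/\lambda<\theta$. Choose $b_Q'>b_Q$ and $b_P'>b_P$ with $b_Q'+\kappa b_P'<\theta$, and set

$$J_k=\left\lceil\frac{\theta d_k}{\theta-b_Q'}\right\rceil+J^\circ,$$

where $J^\circ$ is a large constant integer.

Let $\Omega_k$ be the event that the likelihood ratios of $G$ against $Q$ and against $P$, on the first $J_k$ observations, are at most $e^{J_kb_Q'}$ and $e^{J_kb_P'}$ respectively. For large $J^\circ$, the law of large numbers gives $\mathbb P_G(\Omega_k)\ge3/4$, and Lemma A.1 gives

$$\mathbb P_G(\Omega_k,\ \nu_k>J_k)\le e^{J_kb_Q'}\rho'e^{-\theta(J_k-d_k)}\le\rho'e^{-J^\circ(\theta-b_Q')}\le\tfrac14.$$

It follows that

$$\mathbb P_P(\nu_k\le J_k)\ge e^{-J_kb_P'}\,\mathbb P_G(\Omega_k,\ \nu_k\le J_k)\ge\tfrac12e^{-J_kb_P'}\ge C^{-1}e^{-\theta d_k/\kappa}.$$

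The last inequality uses $b_P'/(\theta-b_Q')<1/\kappa$. This proves (15).

**Step 3: adding the looks.** If $\mathbb P_P(\tau=\infty)=0$, the test has size one and there is nothing to prove. Otherwise, put $z_u=-\log\mathbb P_P(\tau>u\mid\tau>u-1)$ for $u\ge1$. Then

$$\mathbb P_P(\nu_k\le J_k)\le-\log\mathbb P_P(\nu_k>J_k)=\sum_{u=n_k+1}^{n_k+J_k}z_u.$$

On this range, $J_k^{-2}\le(u-n_k)^{-2}$. Because the $n_k$ are distinct,

$$\sum_k\frac{\mathbb P_P(\nu_k\le J_k)}{J_k^2}\le\sum_{u\ge1}z_u\sum_{k:\,n_k<u}\frac1{(u-n_k)^2}\le-2\log\mathbb P_P(\tau=\infty).$$

By (15), $J_k^{-2}$ is at least a constant times $e^{-\varepsilon(\rho+d_k)}$. Substituting (15) and taking the infimum over sustainable tests gives the lower bound. ∎

*Proof of Corollary 4.6.* For $x>0$, the series $\sum_ne^{-xd_n}$ converges if $xs>1$ and diverges if $xs<1$.

(a) If $s\Gamma(\rho)<1$, the lower bound in (3) is infinite for small $\varepsilon$. If $s\Gamma(\rho)>1$, continuity gives $\rho'\in(\rho_c,\rho)$ with $s\Gamma(\rho')>1$, and the upper bound gives $\Lambda(\rho',\mathcal D)<\infty$. Apply Proposition 3.3 in both cases.

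(b) Choose a small $\varepsilon$ with $s(\gamma^*-2\varepsilon)>1$ and $r(\gamma^*-2\varepsilon)>\gamma^*$. Since $\Gamma(\rho_\alpha-1)\to\gamma^*$,

$$\alpha^*(\rho_\alpha-1,\mathcal D)\le\Lambda(\rho_\alpha-1,\mathcal D)=O\big(e^{-(\gamma^*-2\varepsilon)\rho_\alpha}\big)=o(\alpha).$$

If $0<r<1$, choose instead $\varepsilon$ with $r(\gamma^*+\varepsilon)<\gamma^*$. The term $k=0$ in the lower bound gives $\Lambda(\rho_\alpha,\mathcal D)/\alpha\to\infty$, uniformly over schedules. Proposition 3.3 again gives both conclusions. ∎
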